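# How many patterns does a sparse multiple measurement support need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized orthogonal matching pursuit for multiple measurements (GM-OMP) builds the support of a sparse matrix from Lipschitz patterns, one per iteration. Its recovery theory assumes that a matrix with $L$-sparse columns consists of $L$ patterns. We ask how many patterns are needed if the column supports are only known to vary in a Lipschitz way.

For dictionaries with $d$ real parameters, the answer is exactly $d(2^{L-1}-1)+1$. This many patterns always suffice after the Lipschitz constant is increased by a factor depending only on $d$ and $L$. No factor makes one pattern fewer sufficient. For $d=1$ the factor 3 works for every $L$, whereas without any increase the number is unbounded already for $L=3$. For measurement spaces of Nagata dimension $n$ and arbitrary parameter spaces, the sharp number is $(n+1)(2^{L-1}-1)+1$.

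## I. Introduction

In the multiple measurement vector problem, a dictionary $D$ and data $B$ are given, and one seeks a matrix $X$ with sparse columns such that $DX\approx B$. Classical methods assume that all columns have the same support [3]. This is too rigid when, for example, the arrival time of an echo depends on the position of the sensor.

Boßmann [1] therefore assigns to each column a point in a metric space $\mathscr M$ of measurements, and to each row a point in a metric space $\mathscr P$ of parameters. In every iteration, his algorithm GM-OMP adds to the support the graph of a partially defined Lipschitz map from $\mathscr M$ to $\mathscr P$. The recovery results [1, Thms. 2 and 3] concern matrices that have $L$-sparse columns and consist of $L$ such patterns.

These are two different notions of sparsity. Suppose that every column has at most $L$ non-zero entries, and that every entry has a nearby counterpart in each nearby measurement. Can the support be split into $L$ patterns? If not, is the number bounded independently of the size of $X$, and what is the best bound?

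The least number of patterns was introduced as a structured $\ell_0$-norm in [2], where it is bounded in terms of the number of incompatible pairs of entries. That bound grows with the size of the matrix. In the earth mover's distance model [4], the columns are arranged on a line and their entries are matched one to one, which yields $L$ paths.

The closest results in analysis concern multiple-valued functions. A Lipschitz map into unordered $L$-tuples splits into $L$ Lipschitz functions on an interval [5, Prop. 1.2], and into countably many Lipschitz pieces on a manifold [6, Lemma 1.1]. Supports, however, are sets without multiplicities. For these, Kovalev [7] splits a Lipschitz map into two simpler ones when some value has large diameter compared with the domain. Retractions of finite subset spaces are studied in [7], [8], classes of continuous maps with boundedly many values in [9], and single Lipschitz selections from convex sets in [10]. Topological lower bounds for ordering distinct points go back to Smale [11]. To our knowledge, the number of Lipschitz graphs needed to cover a finite-set-valued Lipschitz map has not been determined.

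We determine it in the next section. The third section describes the consequences for GM-OMP and for the geometries of the two applications in [1].

## II. The Decomposition

We first state the main result, and then prove its lower and upper bound. The fourth subsection gives an explicit algorithm for one-parameter dictionaries. The last one treats arbitrary parameter spaces.

### A. Supports and patterns

Let $M\subseteq\mathscr M$ be the finite set of measurement points. We identify columns with their measurement points and rows with their parameters. For $m\in M$, let $A(m)\subseteq\mathscr P$ be the support of column $m$. An *entry* is a pair $(m,a)$ with $a\in A(m)$. We write $h$ for the Hausdorff distance.

**Definition 1.** Let $\gamma>0$. The matrix $X$ is *$(L,\gamma)$-regular* if
$$1\le |A(m)|\le L,\qquad h(A(m),A(m'))\le\gamma\, d_{\mathscr M}(m,m')\tag{1}$$
for all $m,m'\in M$. For $C\ge1$, a *$C$-pattern* is a set of entries in which any two satisfy
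$$d_{\mathscr P}(a,a')\le C\gamma\, d_{\mathscr M}(m,m').\tag{2}$$
The least number of $C$-patterns covering all entries is $\chi_C(X)$.

The distance condition in (1) holds whenever the support is a union of $\gamma$-Lipschitz patterns that are present in all measurements. In the notation of [1], the $C$-patterns are the subsets of the support that belong to $\mathbb J(\infty,C\gamma)$. The connectivity parameter $\alpha$ of [1] is discussed in Section III. In all proofs we rescale $d_{\mathscr M}$ so that $\gamma=1$.

Two examples show why $L$ patterns are not enough. First, take two measurements at distance 1, with supports $\{0,1,N\}$ and $\{0,N,N+1\}$. This matrix is $(3,1)$-regular. If $N>C+1$, the entries $0,1$ of the first column and $N,N+1$ of the second need four different patterns.

Second, place measurements densely on the unit circle and give the point $e^{2i\varphi}$ the support $\{\pm e^{i\varphi}\}$. One turn around the circle exchanges the two entries, so three patterns are needed.

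The following theorem shows that combining these two effects gives the worst case. Set
$$K_d(L)=d(2^{L-1}-1)+1.$$
Equivalently, $K_d(1)=1$ and
$$K_d(L)=2K_d(L-1)+d-1.\tag{3}$$

**Theorem 1.** *Let $\mathscr P=\mathbb R^d$ and $d,L\ge1$.*

*(a) There is a constant $C=C(d,L)$ such that $\chi_C(X)\le K_d(L)$ for every $(L,\gamma)$-regular matrix over every measurement space. The pattern assigned to an entry $(m,a)$ can be chosen as a function of $a$ and $A(m)$ alone.*

*(b) For every $C\ge1$ there is an $(L,1)$-regular matrix with $\chi_C(X)\ge K_d(L)$. Its measurement points can be taken in $\mathbb R^n$, where $n=\max\{1,2d-2\}$.*

We use the Euclidean norm. Since all norms on $\mathbb R^d$ are equivalent, another choice only changes the constant in (a).

### B. The lower bound

We use the Lyusternik–Schnirelmann form of the Borsuk–Ulam theorem: if $d$ closed sets cover $S^{d-1}$, one of them contains two antipodal points. The graph below is a finite Borsuk graph, and the final step is Kneser's coloring. See [12] for all three.

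*Proof of Theorem 1(b).* Fix $C$ and use induction on $L$. For $L=1$, take a single entry. For $L\ge2$, let $M'\subset\mathbb R^n$ and $A'$ describe an example for $L-1$, which needs at least $k=K_d(L-1)$ patterns.

For $v,v'\in S^{d-1}$ put
$$\rho(v,v')=\min\{|v-v'|,|v+v'|\}=h(\{\pm v\},\{\pm v'\}).$$
There are a map $\sigma:S^{d-1}\to\mathbb R^n$ and a constant $\lambda\ge2$ with
$$2\rho(v,v')\le|\sigma(v)-\sigma(v')|\le\lambda\rho(v,v').$$
For $d=1$ take $\sigma=0$. For $d\ge2$, Whitney's theorem [13] gives a smooth embedding of $\mathbb{RP}^{d-1}$ into $\mathbb R^{2d-2}$. It is bi-Lipschitz by compactness, and we rescale it.

Let $\varepsilon=1/(C(\lambda+1))$, and let $V$ be a finite $\varepsilon/2$-dense subset of $S^{d-1}$. Call $v,v'\in V$ adjacent if $|v+v'|\le\varepsilon$. This graph has no proper coloring with $d$ colors. Indeed, the closed $\varepsilon/2$-neighborhoods of the color classes would cover the sphere, and none would contain an antipodal pair.

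Choose distinct points $z_v$ so close to $\sigma(v)$ that
$$\rho(v,v')<|z_v-z_{v'}|<\lambda\rho(v,v')+\varepsilon\qquad(v\ne v').\tag{4}$$
For small $\eta>0$, take the measurement points $z_v+\eta m$, where $v\in V$ and $m\in M'$, with supports
$$A(z_v+\eta m)=\{-v\}\cup\big(v+\eta A'(m)\big).$$
These sets have at most $L$ elements. For fixed $v$, condition (1) is inherited from $A'$. For $v\ne v'$, the Hausdorff distance tends to $\rho(v,v')$ as $\eta\to0$, and the measurement distance tends to $|z_v-z_{v'}|$. By (4), the matrix is $(L,1)$-regular for small $\eta$.

Suppose it is covered by $C$-patterns numbered $1,\dots,K$. Let $P_v$ be the set of patterns that contain an entry $(z_v+\eta m,\ v+\eta a)$ with $a\in A'(m)$. These entries form a scaled copy of the previous example, so $|P_v|\ge k$.

Let $v,v'$ be adjacent. For small $\eta$, the measurement points of their two copies are less than $(\lambda+1)\varepsilon=1/C$ apart. Their parameters are more than 1 apart, because $|v-v'|\ge2-\varepsilon$. Hence $P_v\cap P_{v'}=\emptyset$. In particular $K\ge2k$.

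Give $v$ the color $\min\{\min P_v,\ K-2k+2\}$. If two vertices have the same color, their sets intersect: either they have the same minimum, or both lie in a set of $2k-1$ numbers. The coloring is therefore proper. It follows that $K-2k+2\ge d+1$, and (3) gives $K\ge K_d(L)$. ∎

### C. The upper bound

Put $K=K_d(L)$. Fix vectors $u_1,\dots,u_K$ in the unit ball of $\mathbb R^d$ whose $dK$ coordinates are algebraically independent over $\mathbb Q$. We call them *probes*. Each probe will produce one pattern.

A *weight* on a finite set $A\subset\mathbb R^d$ is a function $w:A\to\mathbb R$. The *score* of $a$ at probe $c$ is $\langle u_c,a\rangle+w(a)$. We say that $a$ *wins $c$ with margin $\theta>0$* if
$$\langle u_c,a\rangle+w(a)\ge\langle u_c,a'\rangle+w(a')+\theta|a-a'|\qquad\text{for all }a'\in A.\tag{5}$$
A probe has at most one winner. For $q\ge1$, the weight is *$(q,\theta)$-good* if every point of $A$ wins at least $q$ probes with margin $\theta$.

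This is a discrete version of a power diagram with prescribed cell masses [14]. Our task is to choose good weights that depend on $A$ in a Lipschitz way, including where points merge. Local choices will be combined by taking infima. The relevant closure property resembles the lattice property of prices in the assignment game [15].

**Lemma 1.** *A good weight satisfies $|w(a)-w(a')|\le|a-a'|$. The $(q,\theta)$-good weights on $A$ are closed under adding constants and under pointwise infima of families bounded below.*

*Proof.* The first claim follows from (5), because every point wins some probe. Adding a constant does not affect (5).

Let $w$ be the infimum of a family, and fix $a$. Choose members $w_t$ with $w_t(a)\to w(a)$. Along a subsequence, $a$ wins the same $q$ probes. Since $w_t(a')\ge w(a')$ for all $a'$, inequality (5) holds for $w$ at these probes. ∎

Write $\operatorname{sep}S$ for the least distance between two different points of $S$.

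**Lemma 2.** *For every $R\ge1$ there is $\theta_R>0$ with the following property. Let $S\subset\mathbb R^d$ have $j$ points, where $2\le j\le L$ and $\operatorname{diam}S\le R\operatorname{sep}S$. Let $q\ge1$, and let $I$ be a set of probes with*
$$|I|\ge jq+d(j-1)-1.$$
*Then there is a weight on $S$ for which every point wins at least $q$ probes of $I$ with margin $\theta_R$.*

*Proof.* First consider any weight $w$. Call a probe tied if its maximal score is attained more than once. A tied probe satisfies a non-trivial equation
$$\langle u_c,a-a'\rangle+w(a)-w(a')=0.$$
These equations are unchanged if we translate $S$, add a constant to $w$, or scale $S$ and $w$ together. We may thus assume that one point and its weight are zero, and that another point has a coordinate equal to $\pm1$. All coefficients then lie in a field generated by $(d+1)(j-1)-1$ real numbers.

For each tied probe, one coordinate is a rational function of these numbers and its other $d-1$ coordinates. If $t$ probes are tied, comparing transcendence degrees gives
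$$td\le(d+1)(j-1)-1+t(d-1).$$
So $t\le(d+1)(j-1)-1$, and at least $j(q-1)+1$ probes of $I$ are not tied.

Let $O_a$ be the open set of weights for which $a$ is the unique maximizer at $q$ or more probes of $I$. By the pigeonhole principle, the sets $O_a$ cover all weights. Restrict them to the simplex
$$\Big\{w\ge0:\ \sum_a w(a)=j\operatorname{diam}S+1\Big\}.$$
If $w(a)=0$ there, another point has weight greater than $\operatorname{diam}S$ and beats $a$ at every probe. Hence every face of the simplex is covered by the sets $O_a$ belonging to its vertices. By the Knaster–Kuratowski–Mazurkiewicz lemma [16], in its version for open sets, all $O_a$ have a common point. This is the required weight, with some positive margin.

It remains to make the margin uniform. Margins are preserved by translation and by positive scaling of $S$ and $w$ together. The tuples with first point 0, diameter 1 and separation at least $1/R$ form a compact set. A weight that works for one tuple works, with half the margin, in a neighborhood of it. Take a finite subcover, and note that there are only finitely many choices of $j$, $q$ and $I$. ∎

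Let $\mathcal X_k$ be the space of non-empty subsets of $\mathbb R^d$ with at most $k$ points. Equip
$$\mathcal Y_k=\{(A,a):A\in\mathcal X_k,\ a\in A\}$$
with the metric $h(A,A')+|a-a'|$. Set $q_k=K_d(L-k+1)$. Then $q_1=K$, $q_L=1$ and $q_{k-1}=2q_k+d-1$.

**Lemma 3.** *For each $k=1,\dots,L$ there are $\theta\in(0,1]$ and a Lipschitz function $W:\mathcal Y_k\to\mathbb R$ such that $W(A,\cdot)$ is $(q_k,\theta)$-good for every $A\in\mathcal X_k$.*

*Proof.* For $k=1$ take $W=0$. Suppose $W$ and $\theta$ are given for $k-1$, and let $\Lambda$ be a Lipschitz constant of $W$. By McShane's theorem [17], a real Lipschitz function extends from a subset of a metric space with the same constant. Extend $W$ to $\mathcal Y_k$.

Write $q=q_k$. Put $s(A)=\operatorname{sep}A$ if $|A|=k$, and $s(A)=0$ otherwise. We will correct $W(A,\cdot)$ by an amount of order $s(A)$.

*Step 1: correcting one set.* Let $|A|=k$ and $s=s(A)$. Put $Q=14/\theta$ and $R=Q^{k^2}$. One of the intervals $(Q^is,Q^{i+1}s]$, $0\le i<k^2$, contains no distance between points of $A$. Call it $(r,Qr]$, so that $s\le r\le Rs$. The relation $|a-a'|\le r$ is then an equivalence relation on $A$. Its classes, called clusters, are more than $Qr$ apart.

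Delete one point of a closest pair to obtain $A^-$. This set meets every cluster, and $h(A,A^-)=s$. Let $w^-=W(A^-,\cdot)$. For a cluster $S$, let $I_S$ be the set of probes won in $A^-$, with margin $\theta$, by points of $S\cap A^-$. If $|S|=j\ge2$, then
$$|I_S|\ge(j-1)(2q+d-1)=jq+d(j-1)-1+(j-2)(q-1).$$
By Lemma 2 there is a weight $g_S$ on $S$ for which each point wins $q$ probes of $I_S$ within $S$, with margin $\theta_R$. If $j=1$, the same holds for $g_S=0$, since $|I_S|\ge q_{k-1}\ge q$.

Choose $b_S\in S\cap A^-$ and normalize $g_S(b_S)=0$. Lemma 1 gives $|g_S|\le r$. Define
$$v(a)=w^-(b_S)+g_S(a)\qquad(a\in S).$$

Suppose that $a$ wins $c\in I_S$ within $S$, and let $b\in S$ be the winner of $c$ in $A^-$. Let $a'$ lie in another cluster $S'$, and put $b'=b_{S'}$. Using Lemma 1 for $w^-$, we get
$$\begin{aligned}
\langle u_c,a\rangle+v(a)&\ge\langle u_c,b\rangle+w^-(b)-3r,\\
\langle u_c,a'\rangle+v(a')&\le\langle u_c,b'\rangle+w^-(b')+2r.
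\end{aligned}$$
The difference of the two scores is therefore at least
$$\theta|b-b'|-5r\ge\theta|a-a'|-7r\ge\tfrac\theta2|a-a'|.$$
Thus $v$ is $(q,\theta')$-good on $A$, where $\theta'=\min\{\theta_R,\theta/2\}$.

Moreover,
$$|v(a)-W(A,a)|\le r+\Lambda(s+r)\le(2\Lambda+1)Rs.$$
After adding a constant to $v$, we obtain a function $e_A$ such that
$$W(A,\cdot)+e_A\ \text{ is $(q,\theta')$-good},\qquad 0\le e_A\le\Gamma s(A).\tag{6}$$
Here $\Gamma=(4\Lambda+2)R$ and $\theta'$ do not depend on $A$.

*Step 2: combining the corrections.* Put $\varepsilon=\theta'/(8\Lambda+8)$. For $|A|=k$, call $A'\in\mathcal X_k$ *near* $A$ if $h(A,A')\le\varepsilon s(A)$. Then $A'$ has exactly one point $a'$ within distance $\varepsilon s(A)$ of each $a\in A$, and no further points. We call $a'$ the partner of $a$. It satisfies $|a-a'|\le h(A,A')$.

Consider the weight $a\mapsto W(A,a)+e_{A'}(a')$ on $A$. Compared with the good weight (6) on $A'$, each score changes by at most $(2\Lambda+1)\varepsilon s(A)$, and each distance by at most $2\varepsilon s(A)$. The total loss in (5) is at most
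$$(4\Lambda+4)\varepsilon s(A)=\theta's(A)/2.$$
Different points of $A$ are at least $s(A)$ apart, so this weight is $(q,\theta'/2)$-good.

Define
$$E(A,a)=\inf_{A'\text{ near }A}\Big\{e_{A'}(a')+\frac{4\Gamma}{\varepsilon}\,h(A,A')\Big\}\tag{7}$$
if $|A|=k$, and set $E=0$ on $\mathcal Y_{k-1}$. By Lemma 1 and the induction hypothesis, $(W+E)(A,\cdot)$ is $(q,\theta'/2)$-good for every $A\in\mathcal X_k$.

Taking $A'=A$ shows that $0\le E(A,a)\le\Gamma s(A)$. Consequently, the infimum in (7) can be restricted to sets with $h(A,A')\le\varepsilon s(A)/4$.

*Step 3: $E$ is Lipschitz.* Let $(A,a)$ and $(\tilde A,\tilde a)$ have distance $\delta$, and put $s=\max\{s(A),s(\tilde A)\}$. If $\delta\ge\varepsilon s/8$, the two values of $E$ differ by at most $\Gamma s\le8\Gamma\delta/\varepsilon$.

Otherwise both sets have $k$ points and separation at least $s-2\delta\ge s/2$. Let $h(A,A')\le\varepsilon s(A)/4$, and let $a'$ be the partner of $a$. Then $h(\tilde A,A')$ and $|\tilde a-a'|$ are both at most $3\varepsilon s/8\le\varepsilon s(\tilde A)$. So $A'$ is near $\tilde A$, and $a'$ is also the partner of $\tilde a$. By (7),
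$$E(\tilde A,\tilde a)\le E(A,a)+4\Gamma\delta/\varepsilon.$$
The same holds with the two pairs exchanged. Hence $W+E$ is Lipschitz, and it satisfies the claim for $k$. ∎

*Proof of Theorem 1(a).* Take $W$ and $\theta$ from Lemma 3 with $k=L$, and let $\Lambda$ be a Lipschitz constant of $W$. Assign each entry $(m,a)$ to the first probe that $a$ wins with margin $\theta$ for the weight $W(A(m),\cdot)$.

Suppose that $a\in A$ and $\tilde a\in\tilde A$ win the same probe $c$, and let $\delta=h(A,\tilde A)$. Denote the scores at $c$ by $F$ on $A$ and by $\tilde F$ on $\tilde A$. Choose $b\in A$ within distance $\delta$ of $\tilde a$, and $\tilde b\in\tilde A$ within distance $\delta$ of $a$. Both $|F(a)-\tilde F(\tilde b)|$ and $|\tilde F(\tilde a)-F(b)|$ are at most $(2\Lambda+1)\delta$. Hence
$$\theta|a-b|\le F(a)-F(b)+\tilde F(\tilde a)-\tilde F(\tilde b)\le(4\Lambda+2)\delta,$$
and so
$$|a-\tilde a|\le\Big(1+\frac{4\Lambda+2}{\theta}\Big)h(A,\tilde A).\tag{8}$$
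By (1), the entries assigned to each probe form a $C$-pattern, with $C$ depending only on $d$ and $L$. ∎

The result can also be stated without reference to measurements.

**Corollary 1.** *The least number $K$ of Lipschitz maps $f_1,\dots,f_K:\mathcal X_L\to\mathbb R^d$ such that $A\subseteq\{f_1(A),\dots,f_K(A)\}$ for all $A\in\mathcal X_L$ is $K_d(L)$.*

*Proof.* By (8), the winner of probe $c$ is a Lipschitz function on the sets where it exists. Extend it coordinatewise to obtain $f_c$. Conversely, $K$ such maps with Lipschitz constant $C\ge1$ give $\chi_C(X)\le K$ for all $(L,1)$-regular $X$. Now apply Theorem 1(b). ∎

### D. One-parameter dictionaries

The constant in Theorem 1(a) comes from a compactness argument. For $d=1$, a different proof gives a constant that is explicit and independent of $L$.

For two entries write
$$(m,a)\prec(m',a')\quad\Longleftrightarrow\quad a'-a>C\gamma\,d_{\mathscr M}(m,m').$$
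This relation is transitive by the triangle inequality, a fact familiar from Lipschitz testing [18]. Its antichains are exactly the $C$-patterns. We can therefore use Mirsky's decomposition [19].

> **Algorithm 1: Decomposition for $\mathscr P=\mathbb R$**
>
> 1. Sort the entries by increasing parameter.
> 2. In this order, set $\ell(e)=1+\max\{\ell(e'):e'\prec e\}$, where $\max\emptyset=0$.
> 3. Return the level sets of $\ell$.

The level sets are antichains, and their number is the size of a longest chain. So the algorithm returns exactly $\chi_C(X)$ patterns. Its number of operations is quadratic in the number of entries.

**Theorem 2.** *Let $\mathscr P=\mathbb R$. For every even $q\ge2$ and every $(L,\gamma)$-regular matrix,*
$$\chi_{1+4/q}(X)\le q^{L-1}.$$
*In particular, $\chi_3(X)\le2^{L-1}$. On the other hand, for every $N$ there is a $(3,1)$-regular matrix with $N$ measurement points on a line and $\chi_1(X)\ge N$.*

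*Proof.* Let $C=1+4/q$, and let $S_0$ be the set of parameters in a chain. These parameters are distinct, so it suffices to bound $|S_0|$.

While $|S_t|\ge2$, divide the convex hull of $S_t$ into $q$ closed intervals of equal length $\delta_t$. Choose an interval containing the most points of $S_t$, and let $S_{t+1}$ consist of these points. Since $q$ is even, one endpoint $b_t\in S_t$ of the hull has distance at least $q\delta_t/2$ from that interval. The process ends with a singleton $S_T=\{b_T\}$, and $|S_0|\le q^T$.

Let $m$ be the measurement point of the chain entry with parameter $b_T$. By (1) and the definition of $\prec$, for each $t<T$ there is $a_t\in A(m)$ with
$$|a_t-b_t|<|b_t-b_T|/C.$$
Put $a_T=b_T$. For $t<t'\le T$, both $b_{t'}$ and $b_T$ lie in $S_{t+1}$. Therefore
$$|a_t-b_t|+|a_{t'}-b_{t'}|<\frac{|b_t-b_T|+|b_{t'}-b_T|}{C}\le\frac{|b_t-b_{t'}|+2\delta_t}{C}\le|b_t-b_{t'}|.$$
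It follows that $a_0,\dots,a_T$ are distinct points of $A(m)$. Hence $T\le L-1$.

For the last claim, let $\varepsilon=1/(4N)$ and
$$m_i=(1-\varepsilon)i,\qquad A(m_i)=\{m_i-\tfrac12,\ i,\ m_i+\tfrac12\},\qquad i=1,\dots,N.$$
Between consecutive measurements, the outer points move by $1-\varepsilon$. The middle point $i$ lies in $[m_i,m_i+\frac14]$, so it is within $1-\varepsilon$ of both $m_{i+1}-\frac12$ and $m_{i-1}+\frac12$ whenever these exist. Thus (1) holds for consecutive measurements, and hence for all. No two entries $(m_i,i)$ lie in a common 1-pattern. ∎

### E. General parameter spaces

In [1], $\mathscr P$ may be any metric space. By Theorem 1(b), there is then no bound in terms of $L$ alone. However, the dimension of the measurement space can take over the role of $d$.

Let $\kappa\ge1$. Call a metric space *$(n,\kappa)$-dimensional* if, for every $s>0$, it is covered by $n+1$ families of sets of diameter at most $\kappa s$, such that points in different sets of one family are more than $s$ apart. This holds for some $\kappa$ exactly when the Nagata dimension is at most $n$. It passes to subsets and is invariant under scaling. Examples are $\mathbb R^n$ and compact Riemannian $n$-manifolds [20]. The nested covers in the next proof follow Lang and Schlichenmaier [20].

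**Theorem 3.** *Let $n\ge1$, let $M$ be $(n,\kappa)$-dimensional, and let $\mathscr P$ be any metric space. There is $C=C(n,\kappa,L)$ such that every $(L,\gamma)$-regular matrix satisfies*
$$\chi_C(X)\le K_{n+1}(L).$$
*If $\kappa$ is large enough in terms of $n$, no smaller bound holds for any $C$.*

*Proof.* We construct a map $\Phi$ from the entries to $\mathbb R^{n+1}$ with
$$|\Phi(m,a)-\Phi(m',a')|\le\Lambda_1\max\{d_{\mathscr M}(m,m'),d_{\mathscr P}(a,a')\},\tag{9}$$
$$d_{\mathscr P}(a,a')\le\Lambda_2|\Phi(m,a)-\Phi(m,a')|\qquad(a,a'\in A(m)),\tag{10}$$
where the constants depend only on $n,\kappa,L$.

Such a map gives the upper bound. By (9), the sets $\Phi(m,A(m))$ satisfy (1) with constant $\Lambda_1$. Decompose them by Theorem 1(a), with $C_0=C(n+1,L)$. Suppose $(m,a)$ and $(m',a')$ receive the same pattern, and put $\delta=d_{\mathscr M}(m,m')$. Choose $b\in A(m)$ within distance $\delta$ of $a'$. Then $|\Phi(m,a)-\Phi(m,b)|\le(C_0+1)\Lambda_1\delta$, and (10) yields
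$$d_{\mathscr P}(a,a')\le\big(1+(C_0+1)\Lambda_1\Lambda_2\big)\delta.$$

*Step 1: nested cells.* Let $\beta=4\kappa+4$ and $r_j=\beta^jr_0$. Choose $r_0$ and finitely many levels $j=0,1,\dots$ so that every positive distance within one support lies in $[3Lr_{j+1},3Lr_{j+2})$ for some level $j$.

For each $i\in\{0,\dots,n\}$, we construct *cells* of type $i$, starting at level 0. At level $j$, take the $i$-th family of a cover with $s=4r_j$. Replace each non-empty member by its closed $r_j$-neighborhood in $M$, and add all lower cells of type $i$ that meet this neighborhood.

Inductively, the lower cells have diameter at most $r_j$. So a new cell lies within distance $2r_j$ of its original member. Hence the new cells are disjoint and have diameter at most $r_{j+1}$.

A lower cell that meets a new cell $U$ is contained in $U$. This is clear if it meets the neighborhood. Otherwise it meets one of the added cells, and the two are nested by induction. It cannot contain that cell, so it is contained in it.

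Regarding cells of different levels as different, the cells of one type thus form a forest under inclusion. Those containing a given $m$ form a chain.

*Step 2: ordered blocks.* For a cell $U$ of level $j$, join two points of $\bigcup_{m\in U}A(m)$ if their distance is at most $r_{j+1}$. Call the connected components the *blocks* of $U$.

Fix $m\in U$. By (1), every point of the union is within $r_{j+1}$ of $A(m)$. So every block meets $A(m)$, and there are at most $L$ blocks. Two points of $A(m)$ in one block are joined within $A(m)$ by steps of length at most $3r_{j+1}$. Their distance is therefore less than $3Lr_{j+1}$.

Each block of a cell lies in a block of its parent, and this map between blocks is onto. Starting at the roots, number the blocks of each cell $0,1,\dots$ so that all these maps are non-decreasing. Let $\nu_U(a)$ be the number of the block containing $a$.

Call a cell *active* if it is a root or has more blocks than its parent. Each $m$ lies in at most $L$ active cells of each type.

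*Step 3: the map.* For a cell $U$ of level $j$, put $\psi_U(m)=\min\{r_j,\operatorname{dist}(m,M\setminus U)\}$, with $\operatorname{dist}(m,\emptyset)=\infty$. Define
$$\Phi_i(m,a)=\sum_{\substack{U\ni m\\ U\text{ active of type }i}}\psi_U(m)\,\nu_U(a).$$
Each term, extended by zero outside $U$, is $L$-Lipschitz for the maximum metric in (9). Indeed, $\psi_U$ is 1-Lipschitz, vanishes outside $U$ and is at most $r_j$, while different blocks are more than $r_j$ apart. At most $2L$ terms are involved for two given entries. So (9) holds with $\Lambda_1=2L^2\sqrt{n+1}$.

Now let $a\ne a'$ lie in $A(m)$, and choose $j$ with $3Lr_{j+1}\le d_{\mathscr P}(a,a')<3Lr_{j+2}$. Some cell $U$ of level $j$, say of type $i$, contains the ball of radius $r_j$ around $m$. The points $a,a'$ lie in different blocks of $U$.

Let $U'$ be the first active cell among $U$ and its ancestors. The maps between blocks on the way from $U$ to $U'$ are bijections. Hence $\nu_{U'}(a)\ne\nu_{U'}(a')$, and also $\psi_{U'}(m)\ge r_j$. By the monotone numbering, the non-zero terms of $\Phi_i(m,a)-\Phi_i(m,a')$ all have the same sign. This difference therefore has modulus at least $r_j$, which proves (10) with $\Lambda_2=3L\beta^2$.

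*Step 4: sharpness.* Let $\kappa$ be such that $(\mathbb{RP}^n,\rho)$ is $(n,\kappa)$-dimensional. Repeat the proof of Theorem 1(b) with $d=n+1$, choosing $V$ without antipodal pairs. As the measurement set use $V\times M'$, with distance $2\rho(v,v')$ between different copies and $\eta$ times the old distance within a copy. For small $\eta$ this is a metric. The distances between copies satisfy (4), so the lower bound is unchanged.

Let $\mu$ be the least distance between copies, and take $\eta$ so small that each copy has diameter less than $\mu$. For $s<\mu$, cover each copy separately. For $s\ge\mu$, pull back a cover of $V$. By induction, the measurement set is $(n,\kappa)$-dimensional. ∎

**Remark 1.** For $\mathscr M=\mathbb R^n$ and $\mathscr P=\mathbb R^d$, Theorems 1 and 3 place the optimal number between
$$K_{\min\{d,\lfloor n/2\rfloor+1\}}(L)\qquad\text{and}\qquad K_{\min\{d,n+1\}}(L).$$
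The two bounds agree if $n\ge2d-2$ and always differ by a factor of at most two.

## III. Consequences for GM-OMP

We first relate $\chi_C$ to the algorithm and then consider the geometries of the two applications in [1]. The statements are worst-case bounds for these geometries and do not describe the particular data sets.

### A. Iterations and connected patterns

With Lipschitz parameter $C\gamma$, each iteration of GM-OMP adds one set satisfying (2). Its intersection with $\operatorname{supp}X$ is a $C$-pattern. So at least $\chi_C(X)$ iterations are needed to recover $X$. Our lower bounds therefore hold for every connectivity parameter $\alpha$ and every selection rule, even for an orthonormal dictionary and exact data.

The upper bound of Theorem 1 also gives connected patterns, if they may pass through zero entries of $X$. Suppose that $M$ is connected at scale $\alpha$ and has minimal distance $\mu$. Suppose also that every point in the convex hull of the dictionary parameters is within $\varepsilon$ of a parameter. Extend each pattern coordinatewise to all of $M$, project onto this convex hull, and round to the nearest parameter. The original entries stay fixed. As in [1, Thm. 4], rounding adds at most $2\varepsilon/\mu$ to the Lipschitz constant. The support is thus covered by $K_d(L)$ sets in
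$$\mathbb J\big(\alpha,\ \sqrt d\,C\gamma+2\varepsilon/\mu\big).$$

### B. Application 1: One parameter, measurements on a line

In ultrasonic testing, the parameter is a time shift and the probe moves along a line. Here the optimal number is $2^{L-1}$. For example, a regular support with at most four echoes per column can require eight patterns. Algorithm 1 always finds a decomposition into at most eight patterns with Lipschitz constant $3\gamma$.

Theorem 2 also shows that the Lipschitz parameter should be chosen with some slack. If it equals the constant in (1), three echoes per column can force as many iterations as there are measurements.

### C. Application 2: Two parameters, measurements in the plane

In the meteorological example, an atom has a shift and a duration, and the stations lie in a two-dimensional region. For planar measurement points and general two-parameter dictionaries, the optimal number is $2^L-1$.

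For the maximum norm used in [1], an explicit constant is available at the cost of more patterns. Apply Algorithm 1 to each coordinate projection, and label every entry by its pair of levels. This gives at most $4^{L-1}$ patterns with Lipschitz constant $3\gamma$.

## IV. Conclusion

A Lipschitz family of $L$-sparse supports with parameters in $\mathbb R^d$ can always be split into $d(2^{L-1}-1)+1$ uniformly Lipschitz patterns, and this number is optimal. The exponential factor comes from entries that merge and split on different scales. The factor $d$ comes from the Borsuk–Ulam theorem. For measurement spaces of Nagata dimension $n$, the same formula holds with $n+1$ in place of $d$, whatever the parameter space.

For $d\ge2$, our Lipschitz constant is not explicit, and we do not know whether it can be made independent of $L$. For measurements in $\mathbb R^n$ with $n<2d-2$, the number of patterns is determined only up to a factor of two. We also do not claim that the greedy selection rule of GM-OMP attains the optimal number.

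## References

[1] F. Boßmann, "Generalized orthogonal matching pursuit for multiple measurements – A structural approach," arXiv:1705.08259, 2017.

[2] F. Boßmann, S. Krause-Solberg, J. Maly, and N. Sissouno, "Structural sparsity in multiple measurements," *IEEE Trans. Signal Process.*, doi:10.1109/TSP.2021.3137599; arXiv:2103.01908.

[3] J. A. Tropp, A. C. Gilbert, and M. J. Strauss, "Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit," *Signal Process.*, vol. 86, 2006.

[4] C. Hegde, P. Indyk, and L. Schmidt, "Approximation algorithms for model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] C. De Lellis and E. Spadaro, "Q-valued functions revisited," *Mem. Amer. Math. Soc.*, vol. 211, 2011.

[6] C. De Lellis and E. Spadaro, "Multiple valued functions and integral currents," arXiv:1306.1188, 2013.

[7] L. V. Kovalev, "Symmetric products of the line: embeddings and retractions," arXiv:1212.1698, 2012.

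[8] L. V. Kovalev, "Symmetric products and finite subset spaces of absolute Lipschitz retracts," arXiv:2610.10976, 2026.

[9] D. L. Gonçalves, R. Skiba, and P. C. Staecker, "At most n-valued maps," arXiv:2502.20164, 2025.

[10] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," *Geom. Funct. Anal.*, vol. 28, 2018.

[11] S. Smale, "On the topology of algorithms, I," *J. Complexity*, vol. 3, 1987.

[12] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[13] H. Whitney, "The self-intersections of a smooth n-manifold in 2n-space," *Ann. of Math.*, vol. 45, 1944.

[14] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, vol. 20, 1998.

[15] L. S. Shapley and M. Shubik, "The assignment game I: The core," *Int. J. Game Theory*, vol. 1, 1971.

[16] B. Knaster, C. Kuratowski, and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe," *Fund. Math.*, vol. 14, 1929.

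[17] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[18] M. Jha and S. Raskhodnikova, "Testing and reconstruction of Lipschitz functions with applications to data privacy," *SIAM J. Comput.*, vol. 42, 2013.

[19] L. Mirsky, "A dual of Dilworth's decomposition theorem," *Amer. Math. Monthly*, vol. 78, 1971.

[20] U. Lang and T. Schlichenmaier, "Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions," *Int. Math. Res. Not.*, no. 58, 2005.
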